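\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\thalb}{\tfrac{1}{2}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\gr}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A Direct Proof of Bauschke's\\ Demiclosedness Principles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke extended Browder's demiclosedness principle to sequences that
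approach a pair of orthogonal affine subspaces. We derive his theorem
from a single identity: on the product of the two subspaces, the
inequality defining monotonicity is affine, so it passes to weak limits.
No result of monotone operator theory is used. The versions for one and
for finitely many (firmly) nonexpansive operators are obtained in the
same way, on arbitrary domains, and they yield the weak convergence of
the Douglas-Rachford shadow sequence.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ denotes a real Hilbert space, with $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$ as usual.}
\end{equation}
We write $\weakly$ for weak convergence, and $P_C$ and $\dist(\cdot,C)$
for the projector onto and the distance to a nonempty closed convex set
$C$; other notation is as in \cite{BC}. Two basic properties of weak
convergence are taken for granted: weakly convergent sequences are
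bounded, and closed convex sets are weakly closed.

By definition, $A\colon X\To X$ is \emph{maximally monotone} when, for
every $(x,u)\in X\times X$,
\begin{equation}
\label{e:max}
(x,u)\in\gr A\quad\Leftrightarrow\quad
\big(\forall (y,v)\in\gr A\big)\;\;\scal{x-y}{u-v}\geq 0.
\end{equation}
Given $S\subseteq X$, a map $T\colon S\to X$ is \emph{nonexpansive} if it
is $1$-Lipschitz, and $F\colon S\to X$ is \emph{firmly nonexpansive} if
\begin{equation}
\label{e:firm}
(\forall z\in S)(\forall w\in S)\quad
\scal{Fz-Fw}{(z-Fz)-(w-Fw)}\geq 0.
\end{equation}
For $F=\thalb(\Id+T)$, the inner product in \eqref{e:firm} equals
$\tfrac14(\|z-w\|^2-\|Tz-Tw\|^2)$. Hence $F$ is firmly nonexpansive
exactly when $T$ is nonexpansive.

The inequalities in \eqref{e:max} and \eqref{e:firm} are quadratic, and
weak limits need not respect them. The standard example goes back to
Zarantonello \cite{Zara}.

\begin{example}
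Let $A$ be the normal cone operator of the closed unit ball of $\ell_2$,
let $(e_n)_\nnn$ be the canonical basis, and let $\lambda=1/\sqrt2$. For
$n\geq1$, the pairs $\big(\lambda(e_0+e_n),(1-\lambda)(e_0+e_n)\big)$ lie
in $\gr A$. Their weak limit $(\lambda e_0,(1-\lambda)e_0)$ does not,
because $A(\lambda e_0)=\{0\}$.
\end{example}

Bauschke found a flexible condition that rules out this behaviour. It is
the main theorem of \cite{Bau11}, and the other principles of that paper
are deduced from it.

\begin{fact}[Bauschke]
\label{f:main}
{\rm (See \cite[Theorem~2.2]{Bau11} or \cite[Proposition~20.60]{BC}.)}
Suppose that $A\colon X\To X$ is maximally monotone and that the closed
affine subspaces $C$ and $D$ satisfy $D-D=(C-C)^\bot$. If
$(x_n,u_n)\in\gr A$, $(x_n,u_n)\weakly(x,u)$, $x_n-P_Cx_n\to0$, and
$u_n-P_Du_n\to0$, then $(x,u)\in(C\times D)\cap\gr A$ and
$\scal{x_n}{u_n}\to\scal{x}{u}$.
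\end{fact}

The proof in \cite{Bau11} expresses $P_C$ and $P_D$ through the
projectors onto $C-C$ and $(C-C)^\bot$, computes $\lim\scal{x_n}{u_n}$
componentwise, and concludes with a lemma of Br\'ezis
\cite[Proposition~2.5]{Brezis}. The case of linear subspaces was treated
earlier in \cite[Theorem~2]{Bau09}, by applying Browder's demiclosedness
principle \cite{Browder} to an auxiliary operator built from the
resolvent of $A$. For finitely many operators, Svaiter
\cite[Lemmas~4 and~5]{Svai} argued with the Fitzpatrick function. The
extensions by Bartz, Campoy, and Phan \cite{BaCaPh} rest on the
one-operator principle of \cite{Bau11}, applied in a weighted product
space.

Our purpose is to show that these tools can be left out. For fixed
$(y,v)$, the function $(c,d)\mapsto\scal{c-y}{d-v}$ is \emph{affine} on
$C\times D$, and this gives both conclusions about $\gr A$ and
$\scal{x_n}{u_n}$ at once. For the diagonal of a product space, such
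affine functions are the separators of Eckstein and Svaiter
\cite{EckSvai}, who form them from the iterates in order to construct
algorithms. Here the roles are exchanged: the function is formed from a
test point and evaluated along the sequence. Passing to the limit against
a test point is the classical device of Minty \cite{Minty} and Browder.
It also underlies Br\'ezis's lemma and its forerunner in \cite{BrCrPa},
where the centred product $\scal{x_n-x}{u_n-u}$ already occurs. The
results below are essentially known; our contribution lies in the proofs.

Fact~\ref{f:main} and its one-operator consequences are proved in
Section~\ref{s:2}. Section~\ref{s:3}, which can be read independently,
deals with several operators, and Section~\ref{s:4} with the
Douglas-Rachford algorithm.

\section{Demiclosedness Principles for One Operator}
\label{s:2}

The following statement contains Fact~\ref{f:main}.

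\begin{theorem}
\label{t:main}
Let $C$ and $D$ be closed affine subspaces of $X$ with
$(C-C)\perp(D-D)$, and let $(x_n,u_n)_\nnn$ be a sequence in $X\times X$
for which
\begin{equation}
(x_n,u_n)\weakly(x,u),\quad \dist(x_n,C)\to0,\quad \dist(u_n,D)\to0.
\end{equation}
Then $(x,u)\in C\times D$ and
\begin{equation}
\label{e:limit}
\big(\forall(y,v)\in X\times X\big)\quad
\scal{x_n-y}{u_n-v}\to\scal{x-y}{u-v}.
\end{equation}
In particular, $\scal{x_n}{u_n}\to\scal{x}{u}$; and if the sequence lies
in the graph of a maximally monotone operator $A$, then so does $(x,u)$.
\end{theorem}

\begin{proof}
Choose $c_n\in C$ and $d_n\in D$ with $x_n-c_n\to0$ and $u_n-d_n\to0$.
Then $c_n\weakly x$ and $d_n\weakly u$, so $x\in C$ and $u\in D$. Hence
$c_n-x\perp d_n-u$ and, for every $(y,v)$,
\begin{equation}
\label{e:key}
\scal{c_n-y}{d_n-v}=\scal{c_n-y}{u-v}+\scal{x-y}{d_n-u}
\to\scal{x-y}{u-v}.
\end{equation}
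Replacing $(c_n,d_n)$ by $(x_n,u_n)$ changes the left side by
$\scal{x_n-c_n}{u_n-v}+\scal{c_n-y}{u_n-d_n}$, which tends to $0$ by
boundedness. This is \eqref{e:limit}. For the last two assertions, take
$(y,v)=(0,0)$; then let $(y,v)$ range over $\gr A$ and use
\eqref{e:max}.
\end{proof}

\begin{remark}
The points $c_n$ and $d_n$ need not be projections, and no vector is
split into orthogonal components. Consequently, the proof is valid word
for word for a real Banach space $E$, a maximally monotone
$A\colon E\To E^*$, a closed affine subspace $C\subseteq E$ and a
weak$^*$ closed affine subspace $D\subseteq E^*$ such that $D-D$
annihilates $C-C$, and a sequence (or bounded net) converging in the
weak$\,\times\,$weak$^*$ topology.
\end{remark}

The next two results are \cite[Corollaries~2.4 and~2.5]{Bau11} when
$S=X$. There is no need to associate a maximally monotone operator with
$F$, since one test point in \eqref{e:limit} suffices. In both results,
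$C$ and $D$ are as in Theorem~\ref{t:main}, $S$ is any subset of $X$, and
$(z_n)_\nnn$ is a sequence in $S$ with $z_n\weakly z\in S$.

\begin{corollary}[firmly nonexpansive operators]
\label{c:firm}
Let $F\colon S\to X$ be firmly nonexpansive. If $Fz_n\weakly x$,
$\dist(Fz_n,C)\to0$, and $\dist(z_n-Fz_n,D)\to0$, then $x\in C$,
$z-x\in D$, and $Fz=x$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} to $(Fz_n,z_n-Fz_n)\weakly(x,z-x)$. It gives
the two inclusions and, with $(y,v)=(Fz,z-Fz)$,
\begin{equation}
0\leq\scal{Fz_n-Fz}{(z_n-Fz_n)-(z-Fz)}\to-\|x-Fz\|^2.
\end{equation}
Thus $Fz=x$.
\end{proof}

\begin{corollary}[nonexpansive operators]
\label{c:non}
Let $T\colon S\to X$ be nonexpansive. If $Tz_n\weakly y$,
\begin{equation}
\label{e:non}
z_n+Tz_n-P_Cz_n-P_CTz_n\to0,
\quad\text{and}\quad
z_n-Tz_n-P_Dz_n-P_D(-Tz_n)\to0,
\end{equation}
then $\thalb(z+y)\in C$, $\thalb(z-y)\in D$, and $Tz=y$.
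\end{corollary}

\begin{proof}
Put $F=\thalb(\Id+T)$. Since $C$ and $D$ contain the midpoints of their
points, halving \eqref{e:non} shows that $\dist(Fz_n,C)\to0$ and
$\dist(z_n-Fz_n,D)\to0$. Now use Corollary~\ref{c:firm} with
$x=\thalb(z+y)$.
\end{proof}

\begin{remark}
If $z_n-Tz_n\to w$, then the choice $C=X$, $D=\{w/2\}$, $y=z-w$ gives
$z-Tz=w$. This is Browder's principle; for closed convex $S$, the
assumption $z\in S$ holds automatically.
\end{remark}

\section{Demiclosedness Principles for Several Operators}
\label{s:3}

Fix an integer $m\geq1$ and put $I=\{1,\ldots,m\}$. For each $i\in I$,
let $S_i\subseteq X$ and let $(z_{i,n})_\nnn$ be a sequence in $S_i$ with
\begin{equation}
z_{i,n}\weakly z_i\in S_i.
\end{equation}
For $S_i=X$, the two theorems below are
\cite[Theorems~3.1 and~3.2]{Bau11}. They can be proved without leaving
$X$.

\begin{theorem}[several firmly nonexpansive operators]
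\label{t:firm}
Let each $F_i\colon S_i\to X$ be firmly nonexpansive, and assume that,
for all $i,j\in I$,
\begin{gather}
F_iz_{i,n}\weakly x,\qquad F_iz_{i,n}-F_jz_{j,n}\to0,\label{e:h1}\\
\sum_{i\in I}(z_{i,n}-F_iz_{i,n})\to\sum_{i\in I}(z_i-x).\label{e:h2}
\end{gather}
Then $F_iz_i=x$ for all $i\in I$.
\end{theorem}

\begin{proof}
Put $a_{i,n}=F_iz_{i,n}-x$, $b_{i,n}=z_{i,n}-z_i-a_{i,n}$, and
$r_i=x-F_iz_i$. The hypotheses say that $a_{i,n}\weakly0$,
$b_{i,n}\weakly0$, $a_{i,n}-a_{1,n}\to0$, and $\sum_ib_{i,n}\to0$. By
\eqref{e:firm} for the points $z_{i,n}$ and $z_i$,
\begin{subequations}
\begin{align}
0&\leq\sum_{i}\scal{a_{i,n}+r_i}{b_{i,n}-r_i}\\
&=\sum_i\scal{a_{i,n}-a_{1,n}}{b_{i,n}}
+\Big\langle a_{1,n},\sum_ib_{i,n}\Big\rangle
+\sum_i\scal{r_i}{b_{i,n}-a_{i,n}}-\sum_i\|r_i\|^2.\label{e:split}
\end{align}
\end{subequations}
The first two terms in \eqref{e:split} tend to $0$ by boundedness, and
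the third by weak convergence. Hence every $r_i$ is $0$.
\end{proof}

\begin{remark}
The splitting of $\sum_i\scal{a_{i,n}}{b_{i,n}}$ in \eqref{e:split} is a
centred form of the one in \cite[Lemma~5]{Svai}. Weights cause no
difficulty. Let $\rho_i,\tau_i>0$, assume that $\tau_iF_i$ rather than
$F_i$ is firmly nonexpansive, and replace \eqref{e:h2} by
$\sum_i\rho_i(z_{i,n}-\tau_iF_iz_{i,n})\to\sum_i\rho_i(z_i-\tau_ix)$.
With $b_{i,n}=z_{i,n}-z_i-\tau_ia_{i,n}$, the same expansion gives
\begin{equation}
0\leq\sum_i\rho_i\scal{a_{i,n}+r_i}{b_{i,n}-\tau_ir_i}
\to-\sum_i\rho_i\tau_i\|r_i\|^2,
\end{equation}
which proves the principle for cocoercive operators in
\cite[Theorem~3.1]{BaCaPh}.
\end{remark}

\begin{theorem}[several nonexpansive operators]
\label{t:non}
Let each $T_i\colon S_i\to X$ be nonexpansive, and assume that, for all
$i,j\in I$,
\begin{gather}
T_iz_{i,n}\weakly y_i,\qquad
(z_{i,n}+T_iz_{i,n})-(z_{j,n}+T_jz_{j,n})\to0,\label{e:h3}\\
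\sum_{i\in I}(z_{i,n}-T_iz_{i,n})\to\sum_{i\in I}(z_i-y_i).\label{e:h4}
\end{gather}
Then $T_iz_i=y_i$ for all $i\in I$.
\end{theorem}

\begin{proof}
As in \cite{Bau11}, put $F_i=\thalb(\Id+T_i)$. By \eqref{e:h3}, the weak
limits $\thalb(z_i+y_i)$ of the sequences $(F_iz_{i,n})_\nnn$ have a
common value $x$, and \eqref{e:h1} holds. Halving \eqref{e:h4} gives
\eqref{e:h2}. So $F_iz_i=x$ by Theorem~\ref{t:firm}, i.e., $T_iz_i=y_i$.
\end{proof}

\section{Application to the Douglas-Rachford shadow sequence}
\label{s:4}

Let $A,B\colon X\To X$ be maximally monotone, with
$\zer(A+B)\neq\varnothing$. By Minty's theorem \cite{Minty}, which is
needed only to set up the algorithm, the resolvent $J_A=(\Id+A)^{-1}$ is
defined on all of $X$ and $R_A=2J_A-\Id$ is nonexpansive; likewise for
$B$. Starting from $z_0\in X$, the Douglas-Rachford algorithm generates
\begin{equation}
\label{e:DR}
(\forall\nnn)\quad z_{n+1}=\thalb(z_n+R_BR_Az_n).
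\end{equation}

\begin{fact}[Lions-Mercier]
\label{f:LM}
{\rm \cite{LM}}
One has $z_n-z_{n+1}\to0$ and $z_n\weakly z$ for some
$z\in\Fix(R_BR_A)$, and $J_Az\in\zer(A+B)$.
\end{fact}

The convergence of the shadow sequence $(J_Az_n)_\nnn$ is due to Svaiter.
We follow the plan of \cite[Section~4]{Bau11} but work with the
reflections, so that both residuals in Theorem~\ref{t:non} become the
same vector.

\begin{fact}[Svaiter]
{\rm \cite{Svai}}
With $z$ as in Fact~\ref{f:LM}, $J_Az_n\weakly J_Az$.
\end{fact}

\begin{proof}
The sequence $w_n=R_Az_n$ is bounded, and \eqref{e:DR} gives
$z_n-R_Bw_n=2(z_n-z_{n+1})\to0$; in particular, $R_Bw_n\weakly z$. Along
any subsequence for which $w_n\weakly w$, apply Theorem~\ref{t:non} with
\begin{equation}
(T_1,T_2)=(R_A,R_B),\quad (z_{1,n},z_{2,n})=(z_n,w_n),\quad
(y_1,y_2)=(w,z).
\end{equation}
This is permitted because the difference in \eqref{e:h3}, for
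$(i,j)=(1,2)$, and the left side of \eqref{e:h4} both equal $z_n-R_Bw_n$,
while $(z-w)+(w-z)=0$. We obtain $w=R_Az$. Thus $(w_n)_\nnn$ has only one
weak sequential cluster point, so $w_n\weakly R_Az$ and
$J_Az_n=\thalb(z_n+w_n)\weakly J_Az$.
\end{proof}

\end{document}
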